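# Relational Graph Convolutional Networks Can Have Almost Any Set of Sound Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of a graph neural network (GNN) on a knowledge graph can be explained by *sound* Datalog rules, which never derive a fact that the network fails to predict. Morris et al. (2024) gave soundness tests for sum-aggregation GNNs with unrestricted weights, such as R-GCN. We ask which sets of rules can be the set of *all* sound rules of such a network. Our answers assume that the network has one spare binary predicate.

For ReLU networks that also pass messages along inverse edges, as R-GCN does, the only constraints are locality, closure under locally injective homomorphisms and, for rational weights, co-recursive enumerability. In particular, any connected rule without inequalities can be the only sound rule of a network, up to subsumption, even if the network cannot recognise its body. Without inverse edges, the characterisation still holds if squared ReLU is allowed, but it fails for rational ReLU networks. For those, we prove that every sound rule without inequalities is subsumed by sound rules of arbitrarily large girth. We deduce that such a network can have a given inequality-free program as its greatest sound program exactly when, up to equivalence, every variable is reachable from the head variable and every cycle passes through it.

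## 1 Introduction

Knowledge graphs record entities and their relationships as unary and binary facts. GNNs such as R-GCN (Schlichtkrull et al. 2018) are a standard tool for predicting the facts that are missing. One way to explain such a prediction is to derive it with a Datalog rule that is sound for the model on every dataset.

For monotonic models, the sound rules are well understood. Every monotonic max-sum GNN is equivalent to a finite program of tree-like rules (Tena Cucala et al. 2023), and this program subsumes every other sound rule. Wałęga and Cuenca Grau (2026) obtain results of this kind for general monotonic GNNs from a preservation theorem. For mean aggregation with non-negative weights, Morris and Horrocks (2025) show that the sound rules in a large tree-shaped fragment reduce to rules of a very simple form.

Morris et al. (2024) allow weights of either sign. They identify *safe*, *stable* and *increasing* output channels, which are monotonic, and *unbounded* channels, which have no sound rule. Between these cases lie channels that are not monotonic but do have sound rules. To our knowledge, it has not been asked what the sound rules of such a channel can be, taken together. Since a GNN sees only the tree unravelling of its input, one might expect them to be generated by tree-like rules again.

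**Our Contribution.** We show that this expectation fails, and we characterise what can occur when the network has one binary predicate that the prescribed rules ignore.

We first represent the sound rules of a network by the class of predictions that survive every extension of the input. Each such class is local and closed under locally injective homomorphisms. Theorem 6 shows that these two conditions are also sufficient, both for ReLU networks with inverse edges and for the sum-GNNs of Morris et al., whose activations are arbitrary monotone non-negative functions.

We then show that ReLU networks with rational weights and no inverse edges obey a further constraint: a short cycle that avoids the head variable is never essential to the soundness of an inequality-free rule (Theorem 10). Together, these results determine which inequality-free programs can be sound for a network and subsume all of its sound rules (Theorem 11):

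| Networks | Possible rule bodies, up to equivalence |
|---|---|
| ReLU, with inverse edges | connected |
| arbitrary activations, no inverse edges | reachable from the head variable |
| rational ReLU, no inverse edges | reachable from the head variable, with all cycles through it |

Our proofs use several earlier ideas. Benedikt, Lu and Tan (2024) show that satisfiability of ReLU GNNs is decidable without inverse edges and undecidable with them. We use the semilinearity behind the first result and adapt the multiplication gadget behind the second. Giving each vertex a map of the graph is a technique from distributed computing, where it characterises the languages closed under lifts (Fraigniaud, Halldórsson and Korman 2012). Here the map must be stored in the data and verified by sums. Theorem 10 is an analogue of the sparse incomparability lemma (Feder and Vardi 1998). That lemma concerns targets of bounded size, whereas a ReLU network has infinitely many feature vectors, so we need an additional exchange argument. Finally, the connection between reasoning over all extensions and constraint satisfaction is familiar from ontology-mediated querying (Bienvenu et al. 2014).

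## 2 Background

**Datalog.** A signature is a finite set of unary and binary predicates, and a dataset is a finite set of facts. We fix a signature $\Sigma$ containing a unary output predicate $U$. We let $\Sigma^+=\Sigma\cup\{S\}$ for a new binary predicate $S$, and write $D|_\Sigma$ for the $\Sigma$-facts of $D$.

A *rule* $r$ has head $U(x)$ and a body consisting of atoms and inequalities between distinct variables. It has no constants, and each of its variables occurs in a body atom. A *program* is a finite set of rules. Rules and programs without inequalities are *plain*. The set $T_r(D)$ contains $U(\nu(x))$ for each substitution $\nu$ that satisfies the body in $D$, and $T_P(D)=\bigcup_{r\in P}T_r(D)$. A rule or program $\alpha$ *subsumes* $\beta$ if $T_\beta(D)\subseteq T_\alpha(D)$ for all $D$. They are *equivalent* if each subsumes the other.

**Graphs.** A *pointed dataset* $(D,a)$ is a dataset with a distinguished constant. Its *vertices* are $a$ and the constants of $D$.

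We work in two settings. In the *one-way* setting, the *colours* are the binary predicates, and $N_R(v)=\{u: R(v,u)\in D\}$. In the *two-way* setting, each $R$ also gives a colour $R^-$, with $N_{R^-}(v)=\{u:R(u,v)\in D\}$. Members of $N_c(v)$ are the *$c$-neighbours* of $v$. The *distance* from $a$ to $v$ is the least number of steps to a neighbour needed to reach $v$ from $a$. The dataset $\mathrm{Ball}_\rho(D,a)$ consists of the facts of $D$ whose constants all have distance at most $\rho$ from $a$.

**Graph Neural Networks.** A sum-GNN $\mathcal N$ with $L$ layers gives each vertex $v$ the Boolean vector $\mathbf v_0$ of its unary facts and computes

$$\mathbf v_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}+\sum_c\mathbf B^c_\ell\sum_{u\in N_c(v)}\mathbf u_{\ell-1}\Big)\qquad(1\le \ell\le L).\tag{1}$$

Each $\sigma_\ell$ is non-decreasing and non-negative. The network *accepts* $(D,a)$ if the channel for $U$ in $\mathbf a_L$ is at least a fixed threshold, and *rejects* it otherwise. The outcome depends only on $\mathrm{Ball}_L(D,a)$.

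One-way networks are exactly the sum-GNNs of Morris et al. (2024) under their canonical encoding. Two-way networks add the inverse relations of the original R-GCN. In a *ReLU network*, every $\sigma_\ell$ is ReLU. In a *quadratic network*, every $\sigma_\ell$ is ReLU or its square. A network is *rational* if its weights, biases and threshold are rational.

**Soundness.** A rule or program $\alpha$ is *sound* for $\mathcal N$ if $\mathcal N$ accepts $(D,a)$ whenever $U(a)\in T_\alpha(D)$.

**Homomorphisms.** A homomorphism $h:(D,a)\to(E,b)$ is a map on vertices that preserves facts and sends $a$ to $b$. It is *locally injective* if it is injective on every set $N_c(v)$. We view the body $B$ of a plain rule as a pointed dataset $(B,x)$. The rule derives $U(a)$ from $D$ exactly when there is a homomorphism $(B,x)\to(D,a)$. It subsumes a plain rule with body $B'$ exactly when there is a homomorphism $(B,x)\to(B',x)$.

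## 3 Characterising the Sound Rules of a GNN

In this section, we first derive two conditions that the sound rules of every network satisfy. We then show when these conditions are sufficient, and we find a further condition for rational one-way ReLU networks. Finally, we apply the results to programs.

### 3.1 Certain Predictions

Consider a network that accepts $a$ when it has an $R$-neighbour in $A$ or a $Q$-neighbour outside $A$. The rule

$$R(x,y)\wedge Q(x,y)\to U(x)$$

is sound, because one of the two conditions holds whether or not $A(y)$ does. Yet the network cannot tell whether an $R$-neighbour and a $Q$-neighbour are the same vertex. Soundness can detect this because it quantifies over all extensions of the body. This motivates the following definition.

**Definition 1.** A pointed dataset $(D,a)$ is *certain* for $\mathcal N$ if $\mathcal N$ accepts $(E,a)$ for every dataset $E\supseteq D$. We write $\mathrm{Cert}(\mathcal N)$ for the class of certain pointed datasets. A *greatest sound program* of $\mathcal N$ is a sound program that subsumes every sound rule.

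For a program $P$ over $\Sigma$, let $\mathcal C_P$ be the class of pointed $\Sigma$-datasets $(D,a)$ with $U(a)\in T_P(D)$. For a class $\mathcal C$ of pointed $\Sigma$-datasets, let $\mathcal C^+$ be the class of pointed $\Sigma^+$-datasets $(D,a)$ with $(D|_\Sigma,a)\in\mathcal C$.

The certain predictions are those that sound rules can explain.

**Proposition 2.** *Let $\mathcal N$ be a sum-GNN.*

1. *A rule $r$ is sound if and only if $(D,a)$ is certain whenever $U(a)\in T_r(D)$.*
2. *If $a$ occurs in $D$, then $(D,a)$ is certain if and only if some sound rule derives $U(a)$ from $D$.*
3. *If $\mathcal N$ is over $\Sigma^+$ and $P$ is over $\Sigma$, then $P$ is a greatest sound program of $\mathcal N$ if and only if $\mathrm{Cert}(\mathcal N)=\mathcal C_P^+$.*

*Proof.* Claim 1 holds because $T_r$ is monotonic.

For Claim 2, one direction follows from Claim 1. For the other, let $(D,a)$ be certain. Turn the constants of $D$ into variables, with $x$ for $a$, and add all inequalities between them. The resulting rule derives $U(a)$ from $D$. It applies only to extensions of isomorphic copies of $(D,a)$, so it is sound.

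For Claim 3, if the classes are equal, then $P$ is a greatest sound program by Claim 1. Conversely, let $P$ be a greatest sound program. Claim 1 gives $\mathcal C_P^+\subseteq\mathrm{Cert}(\mathcal N)$. If $(D,a)$ is certain, then so is $(D\cup\{S(a,a)\},a)$. By Claim 2, $P$ derives $U(a)$ from this dataset, and hence from $D|_\Sigma$. ∎

A class $\mathcal C$ is *$\rho$-local* if $(D,a)\in\mathcal C$ is equivalent to $(\mathrm{Ball}_\rho(D,a),a)\in\mathcal C$. It is *admissible* if it is $\rho$-local for some $\rho$ and contains $(E,b)$ whenever some member of $\mathcal C$ has a locally injective homomorphism to $(E,b)$. Both conditions are read in the setting, one-way or two-way, of the networks under discussion.

**Lemma 3.** *For every sum-GNN $\mathcal N$ with $L$ layers, $\mathrm{Cert}(\mathcal N)$ is $L$-local and admissible.*

*Proof.* Let $h:(D,a)\to(E,b)$ be locally injective. We construct a *completion* $D'\supseteq D$ such that $\mathcal N$ treats $(D',a)$ and $(E,b)$ alike.

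Give the vertices of $(D,a)$ age $0$. For $j=0,\dots,L-1$, consider each vertex $v$ of age $j$, each colour $c$, and each $c$-neighbour $w$ of $h(v)$ outside $h(N_c(v))$. Add a fresh vertex $u$ of age $j+1$ and one fact making $u$ a $c$-neighbour of $v$, and set $h(u)=w$. Finally, give every vertex $v$ the unary facts of $h(v)$.

Now $h$ maps $N_c(v)$ bijectively onto $N_c(h(v))$ whenever $v$ has age below $L$. Neighbours of a vertex of age $j$ have age at most $j+1$. By induction on $\ell$, vertices $v$ and $h(v)$ therefore have the same vector in layer $\ell$ whenever $\mathrm{age}(v)+\ell\le L$. In particular, $a$ and $b$ agree in layer $L$.

Suppose that $(D,a)$ is certain. The construction applies with any $E'\supseteq E$ in place of $E$ and shows that $(E',b)$ is accepted. Hence $(E,b)$ is certain.

For locality, let $B=\mathrm{Ball}_L(D,a)$. If $(B,a)$ is certain, then so is $(D,a)$. Otherwise, take a rejected $(E,a)$ with $E\supseteq B$. Let $B'$ be the completion for the inclusion map, with fresh vertices chosen outside $D$. Then $(B',a)$ is rejected. The completion adds only unary facts and trees attached at single vertices, so it creates no shortcuts between constants of $D$. Every fact of $D\setminus B$ thus mentions a constant at distance greater than $L$ from $a$ in $D\cup B'$. It follows that $D\cup B'$ and $B'$ have the same $L$-ball, and $(D\cup B',a)$ is rejected. ∎

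### 3.2 Realising Every Admissible Class

In this section, we prove the converse of Lemma 3. The network will reject only when its input contains a certificate of non-membership in $\mathcal C$. Certificates are written with $S$-facts, so any non-member can be extended to contain one.

We describe networks by their *features*. These are the functions on vertices built from the constant $1$ and the indicators of unary predicates by linear combinations, ReLU, and the sums

$$\mathrm{Sum}_c f(v)=\sum_{u\in N_c(v)}f(u).$$

Every $\{0,1\}$-valued, or *Boolean*, feature is the output of a ReLU network. We use one layer per operation and carry earlier values along by $f=\mathrm{ReLU}(f)-\mathrm{ReLU}(-f)$. The network is rational if all coefficients are.

For integer-valued $f$, the test $f=0$ is the Boolean feature $\mathrm{ReLU}(1-\mathrm{ReLU}(f)-\mathrm{ReLU}(-f))$. Hence we can compare integer features, form Boolean combinations, and quantify over neighbours. Quadratic networks can also multiply features, since

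$$f^2=\mathrm{ReLU}(f)^2+\mathrm{ReLU}(-f)^2,\qquad 4ff'=(f+f')^2-(f-f')^2.$$

Taking $f'=1$ carries a value through a squared layer.

A dataset may already contain $S$-facts, and an extension cannot delete them. We therefore need registers that can be overwritten by adding facts.

**Lemma 4.** *For every $k$, there are integer-valued features $\mathbf z=(z_1,\dots,z_k)$ of rational one-way ReLU networks with the following property. Let $D$ be a $\Sigma^+$-dataset, $W$ a finite set of constants including those of $D$, and $\zeta:W\to\mathbb Z^k$. Then we can add facts $S(u,w)$ with $w\notin W$ so that $\mathbf z(v)=\zeta(v)$ on $W$ and $\mathbf z(v)=\mathbf 0$ on all other constants.*

*Proof.* For $1\le j\le2k$, let $n_j(v)$ count the $S$-neighbours of $v$ that have exactly $j$ $S$-neighbours. Put $z_i=n_{2i-1}-n_{2i}$.

First give each $v\in W$ another $2k+1$ fresh $S$-neighbours. Every vertex now has either no $S$-neighbours or more than $2k$, so all $n_j$ vanish. Attaching to $v\in W$ a fresh $S$-neighbour with $j$ fresh $S$-neighbours of its own raises $n_j(v)$ by one. It changes no other count, and all counts vanish at the new vertices. Repeating this step produces any required values. ∎

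We call these features *registers*. Next we show that a network can check any prescribed condition on them.

**Lemma 5.** *Consider either two-way ReLU networks or one-way quadratic networks. For every $Z\subseteq\mathbb N^k$, there are integer-valued features $\mathbf z=(z_1,\dots,z_k)$ and a Boolean feature $\mathrm{ok}$ such that:*

1. *$\mathrm{ok}(v)=1$ implies $\mathbf z(v)\in Z$;*
2. *for every map $\zeta$ from the vertices of a pointed $\Sigma^+$-dataset to $Z$, we can add $S$-facts so that $\mathrm{ok}(v)=1$ and $\mathbf z(v)=\zeta(v)$ at all of these vertices.*

*If $Z$ is recursively enumerable (r.e.), all coefficients can be chosen rational.*

*Proof.* We treat r.e. sets here. Appendix A.1 reduces the general case to this one.

By the Davis–Putnam–Robinson–Matiyasevich theorem, every r.e. set is Diophantine (Matiyasevich 1993). Naming subterms, we can therefore write $Z$ as the projection to the first $k$ coordinates of the solutions in $\mathbb N^{k'}$ of a finite system. Each equation of the system is either linear with integer coefficients or a product $z_o=z_pz_q$.

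Take a register for each unknown. The feature $\mathrm{ok}$ checks that these registers are non-negative and satisfy the system. A quadratic network can do this directly, and Lemma 4 gives Claim 2.

For a two-way ReLU network, take two more registers, $\mathrm{flag}$ and $\mathrm{val}$, for each product equation. Call a vertex $w$ *honest* for this equation if either

- $\mathrm{flag}(w)=\mathrm{val}(w)=0$, or
- $\mathrm{flag}(w)=1$, $w$ has exactly one $S^-$-neighbour, and $\mathrm{val}(w)=\mathrm{Sum}_{S^-}z_q(w)$.

In place of the product equation, $\mathrm{ok}(v)$ checks that all $S$-neighbours of $v$ are honest and that

$$\mathrm{Sum}_S\,\mathrm{flag}(v)=z_p(v),\qquad \mathrm{Sum}_S\,\mathrm{val}(v)=z_o(v).$$

If this test succeeds, then $z_p(v)$ neighbours each contribute $z_q(v)$ to the second sum and the others contribute $0$. So $z_o(v)=z_p(v)z_q(v)$, which proves Claim 1.

For Claim 2, extend each $\zeta(v)$ to a solution of the system. For each product equation, give $v$ a further $z_p$ fresh $S$-neighbours, called helpers, where $z_p$ is the value in this solution. Apply Lemma 4 to the original vertices and the helpers. Each original vertex receives its solution, with zero in every $\mathrm{flag}$ and $\mathrm{val}$ register. Each helper of $v$ receives $\mathrm{flag}=1$ and $\mathrm{val}=z_q(v)$ for its own equation, and zero elsewhere. Lemma 4 adds no edge into a helper, so all tests succeed at the original vertices. ∎

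**Theorem 6.** *Let $\mathcal C$ be a class of pointed $\Sigma$-datasets. Consider either two-way ReLU networks or one-way quadratic networks over $\Sigma^+$.*

1. *Some such network satisfies $\mathrm{Cert}(\mathcal N)=\mathcal C^+$ if and only if $\mathcal C$ is admissible.*
2. *Some rational such network does so if and only if $\mathcal C$ is admissible and its complement is r.e.*

Since Lemma 3 holds for all activations, Claim 1 also characterises the full family of sum-GNNs of Morris et al.

*Proof.* Admissibility is necessary by Lemma 3, restricted to $\Sigma$-datasets. For a rational network, we can enumerate the complement of $\mathcal C$ by searching for rejected extensions.

For the converse, let $\mathcal C$ be admissible and $\rho$-local. Fix an effective enumeration $G_0,G_1,\dots$ of the $\Sigma$-datasets whose constants are natural numbers. Define the *message*

$$\mathrm{msg}(g,i)=(1,\;g,\;g^2,\;2^i).$$

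For a vertex $i$ of $(G_g,0)$, the *record* $\mathrm{rec}(g,i)$ is the tuple consisting of

- the message $\mathrm{msg}(g,i)$;
- one bit for each unary predicate $A$, saying whether $A(i)\in G_g$;
- for each colour $c$ of $\Sigma$, the sum of $\mathrm{msg}(g,j)$ over the $c$-neighbours $j$ of $i$ in $G_g$.

Let $Z$ be the set of records $\mathrm{rec}(g,i)$ with $(G_g,0)\notin\mathcal C$. This set is r.e. if the complement of $\mathcal C$ is. Take $\mathbf z$ and $\mathrm{ok}$ from Lemma 5.

Call a vertex $v$ *good* if $\mathrm{ok}(v)=1$, the bits in $\mathbf z(v)$ match the unary facts of $v$, and, for each colour $c$ of $\Sigma$, the messages stored at its $c$-neighbours add up to the sum recorded in $\mathbf z(v)$. Let $\mathcal N$ reject $(E,a)$ exactly when

- the last entry of the message at $a$ is $1$, and
- every vertex at distance at most $\rho+1$ from $a$ in $E|_\Sigma$ is good.

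This is a Boolean feature, with rational coefficients if $Z$ is r.e.

Suppose that $(D|_\Sigma,a)\notin\mathcal C$. Choose an isomorphism $\iota$ from $(D|_\Sigma,a)$ to some $(G_g,0)$. By Lemma 5, we can add $S$-facts that store $\mathrm{rec}(g,\iota(v))$ at each vertex $v$ of $(D|_\Sigma,a)$, and $\mathrm{rec}(g,0)$ at any other constant of $D$. The network rejects the result, so $(D,a)$ is not certain.

Conversely, suppose that $\mathcal N$ rejects $(E,a)$ for some $E\supseteq D$. Each vertex $v$ within distance $\rho+1$ in $E|_\Sigma$ holds a record $\mathrm{rec}(g_v,i_v)\in Z$, and $i_a=0$. Fix $v$ within distance $\rho$ and a colour $c$ of $\Sigma$. Let $J$ be the set of $c$-neighbours of $i_v$ in $G_{g_v}$. With $u$ ranging over $N_c(v)$, goodness gives

$$|N_c(v)|=|J|,\qquad \sum_u g_u=|J|\,g_v,\qquad\sum_u g_u^2=|J|\,g_v^2,\qquad\sum_u2^{i_u}=\sum_{j\in J}2^j.$$

The first three equations imply $\sum_u(g_u-g_v)^2=0$, so $g_u=g_v$ for every $u$.

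A sum of $n$ powers of two has at most $n$ ones in binary, and fewer if two of the powers coincide. The first and last equations therefore show that $u\mapsto i_u$ is a bijection from $N_c(v)$ to $J$.

Thus $v\mapsto i_v$ is a locally injective homomorphism from $(\mathrm{Ball}_\rho(E|_\Sigma,a),a)$ to $(G_{g_a},0)$, which lies outside $\mathcal C$. By admissibility, the ball lies outside $\mathcal C$, and so does $(E|_\Sigma,a)$. Inclusions are locally injective, so $(D|_\Sigma,a)\notin\mathcal C$. ∎

### 3.3 One-Way ReLU Networks

In this section, we show that Theorem 6 fails for rational one-way ReLU networks. Fix such a network $\mathcal N$. Intuitively, a vertex with many neighbours can exchange some of them for a prescribed vertex and some fresh ones, without changing the sums it receives. Such exchanges close short cycles that the network cannot notice.

The *trace* of a vertex is $\mathrm{tr}(v)=(\mathbf v_0,\dots,\mathbf v_L)$. Let $\mathcal T$ be the set of traces of all vertices in all pointed datasets. The next lemma is essentially due to Benedikt, Lu and Tan (2024). Appendix A.2 gives a proof.

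**Lemma 7.** *There are integers $\theta\ge1$ and $d\ge2$ and vectors $\mathbf t_{\tau,q}$ such that*

$$\mathcal T=\bigcup_{\tau=1}^{\theta}\Big\{\mathbf t_{\tau,0}+\sum_{q=1}^d\lambda_q\mathbf t_{\tau,q}\;:\;\lambda\in\mathbb N^d\Big\}.$$

Given a pointed dataset $(E,b)$, choose for each vertex $u$ a *type* $\tau(u)$ and coefficients $\lambda(u)$ that represent its trace in this way. For vertices $v$ and $u$, call $R(v,u)$ an *$m$-virtual fact* of $E$ if either

- $R(v,u)\in E$, or
- for each $q\in\{1,\dots,d\}$, at least $m$ $R$-neighbours $w$ of $v$ satisfy $\tau(w)=\tau(u)$ and $\lambda_q(w)\ge\lambda_q(u)$.

Small sets of virtual facts can be realised simultaneously.

**Lemma 8.** *Let $(F,b)$ have at most $k$ vertices and consist of unary facts of $E$ and $k(d+1)$-virtual facts of $E$. Then there is $F'\supseteq F$ in which $b$ has the same trace as in $E$.*

*Proof.* Throughout, $\mathrm{tr}$ denotes traces in $E$. Fix a vertex $v$ of $(F,b)$ and a binary predicate $R$. Let $N^F$ and $N^E$ be the sets of $R$-neighbours of $v$ in $F$ and $E$.

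For each $u\in N^F\setminus N^E$ and each $q$, choose $w_{u,q}\in N^E\setminus N^F$ of type $\tau(u)$ with $\lambda_q(w_{u,q})\ge\lambda_q(u)$. We can choose these vertices pairwise distinct, because each choice has at least $k+kd$ candidates and must avoid fewer than $k+kd$ vertices.

For each such $u$, the vector $\mu=\sum_q\lambda(w_{u,q})-\lambda(u)$ is non-negative. Hence

$$\sum_{q=1}^d\mathrm{tr}(w_{u,q})-\mathrm{tr}(u)=(d-1)\,\mathbf t_{\tau(u),0}+\sum_{q=1}^d\mu_q\mathbf t_{\tau(u),q}$$

is a sum of $d-1\ge1$ members of $\mathcal T$. Summing over $u$ and adding the traces of the unused members of $N^E\setminus N^F$, we find that

$$\sum_{w\in N^E}\mathrm{tr}(w)-\sum_{u\in N^F}\mathrm{tr}(u)\tag{2}$$

is a finite, possibly empty, sum of members of $\mathcal T$.

For each summand, add to $F$ a fresh copy of a pointed dataset whose distinguished vertex has that trace, and make this vertex an $R$-neighbour of $v$. Do this for all $v$ and $R$, and give each vertex of $(F,b)$ all of its unary facts from $E$. Call the result $F'$.

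The network is one-way and no edge leaves a copy, so the copies keep their traces. By (1), (2) and induction on $\ell$, every vertex of $(F,b)$ has the same vector in layer $\ell$ in $F'$ as in $E$. ∎

We also need sparse graphs in which any two large sets are joined by an edge. The following is a variant of the construction of Erdős (1959), proved in Appendix A.3. In multigraphs, loops and pairs of parallel edges count as cycles. We write $[n]=\{1,\dots,n\}$.

**Lemma 9.** *For all positive integers $p,M,\gamma$, there are $s\ge1$ and sets $\Omega_1,\dots,\Omega_p\subseteq[n]^2$, where $n=Ms$, such that:*

1. *each $\Omega_\alpha$ meets $X\times Y$ whenever $X,Y\subseteq[n]$ have at least $s$ elements each;*
2. *the undirected multigraph on $[n]$ with one edge for each $\alpha$ and each pair in $\Omega_\alpha$ has no cycle of length at most $\gamma$.*

The *body graph* of a plain rule is the undirected multigraph on the variables other than $x$, with one edge for each binary atom that does not contain $x$. The *girth* of the rule is the length of a shortest cycle in this graph, or $\infty$ if there is none.

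**Theorem 10.** *Let $r$ be a plain rule that is sound for a rational one-way ReLU network. For every $\gamma\ge1$, some plain rule of girth greater than $\gamma$ is sound for the network and subsumes $r$.*

*Proof.* Let $r$ have body $B$ and $k$ variables. Number the binary atoms that do not contain $x$ from $1$ to $p$. If $p=0$, then $r$ itself will do. Otherwise, put

$$m=k(d+1),\qquad K=pdm+1,\qquad M=\theta\,\big(K+dm(K+1)\big),$$

and take $s$, $n$ and the sets $\Omega_\alpha$ from Lemma 9.

*The new rule.* Make copies $y^1,\dots,y^n$ of each variable $y\ne x$. The body $B'$ of the new rule $r'$ contains the following atoms.

- If atom number $\alpha$ is $R(y,z)$, then $B'$ contains $R(y^i,z^j)$ for all $(i,j)\in\Omega_\alpha$.
- Each remaining atom has at most one variable $y\neq x$. If it has one, then $B'$ contains the atom with $y$ replaced by $y^i$, for every $i$. Otherwise, $B'$ contains the atom itself.

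Erasing superscripts is a homomorphism $(B',x)\to(B,x)$, so $r'$ subsumes $r$. Under $y^i\mapsto i$, a cycle in the body graph of $r'$ becomes a closed walk with distinct edges in the multigraph of Lemma 9. Hence $r'$ has girth greater than $\gamma$.

Suppose that $r'$ is unsound. Then there is a homomorphism $h:(B',x)\to(E,b)$ with $(E,b)$ rejected. Extend $h$ by sending any copies that do not occur in $B'$ to $b$. We shall map $B$ to unary and $m$-virtual facts of $E$.

*Pools and blocks.* For each variable $z\ne x$, we choose a *pool* $X_z$ of at least $Ks$ copies of $z$, and at most $dm$ *blocks* of at least $s$ copies each, with the following property.

> (†) If a vertex $v$ has an $R$-neighbour in $h(Y)$ for every block $Y$ of $z$, then $R(v,u)$ is $m$-virtual for every $u\in h(X_z)$.

Partition the copies of $z$ into *fibres* according to their images under $h$. If some fibre has at least $Ks$ members, take it as both the pool and the only block. Then (†) holds because the fact in question belongs to $E$.

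Otherwise, choose a type shared by the images of at least $n/\theta$ copies, and let $X$ be the set of all copies of $z$ with an image of that type. For each $q=1,\dots,d$, repeat the following step $m$ times: remove whole fibres from $X$, in non-increasing order of the value of $\lambda_q$ at their images, until at least $s$ copies have been removed, and let these copies form a block.

Each block has fewer than $(K+1)s$ members. Since $n/\theta=Ks+dm(K+1)s$, the process can be completed and leaves at least $Ks$ copies. These form $X_z$. The $m$ blocks made for $q$ have disjoint images of the chosen type, and $\lambda_q$ is at least as large on these images as anywhere on $h(X_z)$. This proves (†).

*Choosing representatives.* Fix a variable $y\ne x$. Consider an atom $R(y,z)$ with number $\alpha$ and a block $Y$ of $z$, where $z=y$ is allowed. By Lemma 9, fewer than $s$ indices $i$ have no $j$ with $(i,j)\in\Omega_\alpha$ and $z^j\in Y$. There are at most $pdm<K$ choices of $\alpha$ and $Y$. Hence some $y^*\in X_y$ has the required neighbour in $B'$ for every one of these choices.

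Define $f(x)=b$ and $f(y)=h(y^*)$. By (†), $f$ maps each numbered atom to an $m$-virtual fact. It maps each remaining atom to a fact of $E$, because $B'$ contains all copies of that atom. Lemma 8 now gives a dataset $F'\supseteq f(B)$ such that $(F',b)$ is rejected. But $r$ derives $U(b)$ from $F'$, contradicting its soundness. ∎

### 3.4 Greatest Sound Programs

We can now determine which plain programs account for all the sound rules of some network. A plain rule is *rooted* if every variable has finite one-way distance from $x$ in its body, and *connected* if every variable has finite two-way distance from $x$. It is *c-acyclic* if its body graph has no cycle.

We use the finite duality theorem of Foniok, Nešetřil and Tardif (2008), in the pointed form of Alexe et al. (2011); see also ten Cate and Dalmau (2021, Section 3.2).

> If $(B,x)$ is c-acyclic, then there is a finite set $\mathcal D$ of finite pointed $\Sigma$-structures such that, for every pointed $\Sigma$-dataset $(D,a)$, there is no homomorphism $(B,x)\to(D,a)$ exactly when $(D,a)$ has a homomorphism to some member of $\mathcal D$.

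**Theorem 11.** *Let $P$ be a plain program over $\Sigma$. For each family below, $P$ is a greatest sound program of some network over $\Sigma^+$ in the family if and only if $P$ is equivalent to a plain program over $\Sigma$ whose rules all have the stated form.*

1. *Two-way ReLU networks: connected.*
2. *One-way networks with arbitrary activations: rooted.*
3. *Rational one-way ReLU networks: rooted and c-acyclic.*

*In Case 1 the network can be chosen rational, and in Case 2 rational and quadratic.*

*Proof.* By Proposition 2, we must determine when $\mathrm{Cert}(\mathcal N)=\mathcal C_P^+$ is possible.

*Necessity.* Replace $P$ by an equivalent plain program with the fewest atoms in total, and let $r\in P$ have body $B$. We first prove the following claim.

> (∗) If $(B',x)\in\mathcal C_P$ and there is a homomorphism $\pi:(B',x)\to(B,x)$, then there is an injective homomorphism $(B,x)\to(B',x)$.

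The body of some rule of $P$ has a homomorphism $h$ to $(B',x)$. This rule subsumes $r$, so by minimality it is $r$. The image of $B$ under $\pi\circ h$ is then the body of a rule equivalent to $r$, so by minimality it is all of $B$. Hence $\pi\circ h$ is bijective and $h$ is injective, which proves (∗).

By Lemma 3, (∗) applies to $B'=\mathrm{Ball}_L(B,x)$. This ball is therefore all of $B$, so $r$ is connected in Case 1 and rooted in Cases 2 and 3.

In Case 3, apply Theorem 10 with $\gamma$ equal to the number of variables of $r$. The resulting rule is sound and subsumes $r$, so (∗) applies to its body. An injective homomorphism fixing $x$ would carry any cycle of the body graph of $r$ to a cycle of length at most $\gamma$. Hence $r$ is c-acyclic.

*Sufficiency.* Assume that the rules of $P$ have the stated form and at most $\rho$ variables each. Then $\mathcal C_P$ is decidable, $\rho$-local and closed under all homomorphisms. Theorem 6 settles Cases 1 and 2.

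In Case 3, take a set $\mathcal D_r$ from the duality theorem for each $r\in P$. Form all direct products with one factor from each $\mathcal D_r$. A pointed $\Sigma$-dataset lies outside $\mathcal C_P$ exactly when it has a homomorphism to one of these finitely many products. Let $H$ be their disjoint union, with elements named by positive integers, and let $H_0$ be the set of their distinguished elements.

Use one register $z$ from Lemma 4. Call a vertex $v$ *good* if

- $z(v)$ is an element of $H$;
- $A(z(v))$ holds in $H$ for each unary fact $A(v)$;
- $R(z(v),z(u))$ holds in $H$ for each $R\in\Sigma$ and each $R$-neighbour $u$ of $v$.

A finite case distinction on $z(v)$ makes this a Boolean feature of a rational one-way ReLU network. Let $\mathcal N$ reject $(E,a)$ exactly when $z(a)\in H_0$ and all vertices within distance $\rho$ of $a$ in $E|_\Sigma$ are good.

If $(D|_\Sigma,a)\notin\mathcal C_P$, we can write a homomorphism to one of the products into the register. This gives a rejected extension.

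Now let $(D|_\Sigma,a)\in\mathcal C_P$, and suppose that some extension is rejected. The body $B$ of some rule of $P$ maps into the $\rho$-ball around $a$. Composing with $z$ gives a homomorphism $(B,x)\to(H,z(a))$. As $B$ is connected, its image lies in the product with distinguished element $z(a)$. Thus $(B,x)\notin\mathcal C_P$, which is impossible for the body of a rule of $P$. ∎

## 4 Examples

**Cyclic Rules.** Consider the rules

$$r_1:\;R(x,y)\wedge R(y,z)\wedge R(z,x)\to U(x),$$
$$r_2:\;R(x,y)\wedge Q(y,z)\wedge Q(z,y)\to U(x).$$

No sum-GNN is equivalent to $r_1$, because directed cycles of lengths three and six receive the same vectors. Nevertheless, Theorem 11 gives a rational one-way ReLU network whose sound rules are exactly those that $r_1$ subsumes. A search restricted to tree-like rules would find no sound rule for this network.

Rule $r_2$ can play the same role for a two-way ReLU network. In contrast, every rational one-way ReLU network for which $r_2$ is sound has a strictly more general sound rule. This follows from Theorem 10, since a rule of girth greater than two that subsumes $r_2$ cannot be equivalent to it.

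**No Greatest Sound Program.** Let $\Gamma(D,a)$ be the digraph that $Q$ induces on the $R$-neighbours of $a$. Take one register $z$. Let a rational one-way ReLU network reject exactly when every $R$-neighbour $v$ of $a$ has $z(v)\in\{1,2,3\}$ and no $Q$-neighbour with the same value.

A rejected extension yields a proper 3-colouring of $\Gamma(D,a)$. Conversely, any such colouring can be written into the register, with $0$ at all other vertices. So $(D,a)$ is certain exactly when $\Gamma(D,a)$ is not 3-colourable.

For this fixed network, it is therefore coNP-hard to decide whether a sound rule explains a given fact. There is also no greatest sound program. Each rule of a program uses boundedly many facts, whereas non-3-colourable graphs can have arbitrarily large girth (Erdős 1959).

**Undecidable Soundness for a Fixed Network.** Let $Y$ be an undecidable r.e. set of primes. Let $\mathcal C$ contain $(D,a)$ when $\Gamma(D,a)$ has no homomorphism to a directed cycle with length in $Y$. This class is 1-local and closed under homomorphisms, and its complement is r.e. Theorem 6 therefore realises it by a rational two-way ReLU network.

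A directed cycle of length $n$ maps to one of length $n'$ exactly when $n'$ divides $n$. Hence, for a prime $n$, the rule

$$\bigwedge_{i\in\mathbb Z/n\mathbb Z}\big(R(x,y_i)\wedge Q(y_i,y_{i+1})\big)\to U(x)$$

is sound exactly when $n\notin Y$. Soundness of plain rules is thus undecidable for this single network.

**The Spare Predicate.** Theorem 6 is false without $S$. Let $\Sigma=\{U,R\}$ and $G=\{R(0,1),R(1,0)\}$. Let $\mathcal C$ contain the pointed datasets whose 2-ball has no locally injective homomorphism to $(G,0)$. This class is decidable and admissible.

Suppose that $\mathcal C=\mathrm{Cert}(\mathcal N)$ for a network over $\Sigma$. Then $(G,0)$ has a rejected extension. This extension lies outside $\mathcal C$, so it gives neither $0$ nor $1$ a unary fact or a further neighbour. Hence $\mathcal N$ rejects $(G,0)$ itself. It then also rejects $(\{R(0,0)\},0)$, which receives the same vectors but belongs to $\mathcal C$, a contradiction.

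## 5 Conclusion

We have characterised the sets of sound rules that sum-GNNs can have when one binary predicate is left spare. With inverse edges or squared ReLU, every admissible class occurs, and rational weights restrict only its computability. Rational one-way ReLU networks are more constrained: their greatest sound plain programs can contain cycles, but only through the head variable, up to equivalence. In both cases, negative weights allow sound explanations that tree-like rules cannot provide.

Our results have several limitations. They concern the networks that exist, and say nothing about which ones training will find. The constructions use biases and exact arithmetic. We treat unary predictions under the canonical encoding, and do not cover the pair encoding used for link prediction. For rational one-way ReLU networks, our exact characterisation is limited to plain programs.

It remains open which programs with inequalities are greatest sound programs of those networks, and whether Theorem 10 holds for irrational weights.

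## References

Alexe, B.; ten Cate, B.; Kolaitis, P. G.; and Tan, W.-C. 2011. Characterizing schema mappings via data examples. *ACM Transactions on Database Systems* 36(4).

Benedikt, M.; Lu, C.-H.; and Tan, T. 2024. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151. Extended version of an ICALP 2024 paper with B. Motik.

Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems* 39(4).

Eilenberg, S., and Schützenberger, M. P. 1969. Rational sets in commutative monoids. *Journal of Algebra* 13(2).

Erdős, P. 1959. Graph theory and probability. *Canadian Journal of Mathematics* 11.

Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing* 28(1).

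Foniok, J.; Nešetřil, J.; and Tardif, C. 2008. Generalised dualities and maximal finite antichains in the homomorphism order of relational structures. *European Journal of Combinatorics* 29(4).

Fraigniaud, P.; Halldórsson, M. M.; and Korman, A. 2012. On the impact of identifiers on local decision. In *OPODIS*. arXiv:1512.06989.

Ginsburg, S., and Spanier, E. H. 1966. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16(2).

Matiyasevich, Y. 1993. *Hilbert's Tenth Problem*. MIT Press.

Morris, M., and Horrocks, I. 2025. Sound logical explanations for mean aggregation graph neural networks. arXiv:2511.11593.

Morris, M.; Tena Cucala, D. J.; Cuenca Grau, B.; and Horrocks, I. 2024. Relational graph convolutional networks do not learn sound rules. In *KR*. arXiv:2408.10261.

Schlichtkrull, M.; Kipf, T. N.; Bloem, P.; van den Berg, R.; Titov, I.; and Welling, M. 2018. Modeling relational data with graph convolutional networks. In *ESWC*.

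ten Cate, B., and Dalmau, V. 2021. Conjunctive queries: Unique characterizations and exact learnability. In *ICDT*. arXiv:2008.06824.

Tena Cucala, D.; Cuenca Grau, B.; Motik, B.; and Kostylev, E. V. 2023. On the correspondence between monotonic max-sum GNNs and Datalog. In *KR*. arXiv:2305.18015.

Wałęga, P. A., and Cuenca Grau, B. 2026. Preservation theorems for unravelling-invariant classes: A uniform approach for modal logics and graph neural networks. arXiv:2602.01856.

## A Full Proofs

### A.1 Lemma 5 for Arbitrary Sets

Let $Z\subseteq\mathbb N^k$ be arbitrary. Fix a computable injection $\kappa$ from $\mathbb N^k$ to the positive integers, and put

$$\omega=\sum_{\mathbf z\in Z}4^{-\kappa(\mathbf z)}.$$

For every $\mathbf z\in\mathbb N^k$, there are $j_{\mathbf z}\in\mathbb N$ and $\eta\in[0,1/3]$ such that

$$\omega\cdot4^{\kappa(\mathbf z)}=4j_{\mathbf z}+\chi+\eta,$$

where $\chi=1$ if $\mathbf z\in Z$ and $\chi=0$ otherwise.

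Apply the r.e. case to the set $\{(\mathbf z,4^{\kappa(\mathbf z)},j):\mathbf z\in\mathbb N^k,\ j\in\mathbb N\}$. This gives features $(\mathbf z,w,j)$ and $\mathrm{ok}'$. Define the feature $\Delta=|\omega w-4j-1|$.

At a vertex with $\mathrm{ok}'=1$, we have $\Delta\le1/3$ if $\mathbf z\in Z$ and $j=j_{\mathbf z}$, and $\Delta\ge2/3$ otherwise. The feature

$$\varphi=\mathrm{ReLU}(2-3\Delta)-\mathrm{ReLU}(1-3\Delta)$$

always lies in $[0,1]$. It equals $1$ in the first case and $0$ in the second. Hence $\mathrm{ok}=\mathrm{ReLU}(\mathrm{ok}'+\varphi-1)$ is Boolean and satisfies Claim 1. For Claim 2, store $(\zeta(v),4^{\kappa(\zeta(v))},j_{\zeta(v)})$ at each vertex $v$. ∎

### A.2 Lemma 7

Let $\delta$ be a common denominator of the parameters. Multiplication by $\delta^L$ makes every trace a vector of natural numbers, and we work with these scaled traces.

A subset of $\mathbb N^j$ is *semilinear* if it is a finite union of sets of the form displayed in the lemma. The semilinear sets are exactly those definable in Presburger arithmetic (Ginsburg and Spanier 1966). If $X$ is semilinear, then so is the set $X^*$ of finite sums of its members (Eilenberg and Schützenberger 1969).

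Let $\mathcal T_\ell$ be the set of prefixes $(\mathbf v_0,\dots,\mathbf v_\ell)$ of traces. The set $\mathcal T_0$ is finite. For $\ell\ge1$, equation (1) expresses the prefix of $v$ as a Presburger-definable function of $\mathbf v_0$ and the sums

$$\sum_{u\in N_c(v)}(\mathbf u_0,\dots,\mathbf u_{\ell-1})\in\mathcal T_{\ell-1}^*,$$

one for each colour $c$.

Every choice of $\mathbf v_0$ and of these sums is realised. Indeed, take disjoint pointed datasets that witness the summands, and add a fresh vertex with the required unary facts and outgoing edges. The witnesses keep their traces because the network is one-way.

Thus $\mathcal T_\ell$ is the image of $\mathcal T_0\times\prod_c\mathcal T_{\ell-1}^*$ under a Presburger-definable function. By induction, $\mathcal T=\mathcal T_L$ is semilinear. Padding with zero vectors gives a common $d\ge2$. ∎

### A.3 Lemma 9

Let $s$ be large, $n=Ms$ and $\beta=16M^2$. For each $\alpha$ and each pair $(i,j)$ with $i\ne j$, put $(i,j)$ into $\Omega_\alpha$ independently with probability $\beta/n$.

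For sets $X,Y$ of size $s$, the expected size of $\Omega_\alpha\cap(X\times Y)$ is at least

$$\beta s(s-1)/n=16(n-M).$$

By the Chernoff bound, this intersection has fewer than $8(n-M)$ members with probability at most $e^{-2(n-M)}$. There are at most $p\,4^n$ choices of $\alpha,X,Y$, and $e^2>4$. So, with probability tending to $1$, all these intersections have at least $8(n-M)$ members.

The multigraph has no loops. For $j\ge2$, its expected number of cycles of length $j$ is at most $n^j(2p)^j(\beta/n)^j=(2p\beta)^j$. Put $J=\sum_{j=1}^{\gamma}(2p\beta)^j$, which does not depend on $s$. By Markov's inequality, with probability at least $1/2$ there are at most $2J$ cycles of length at most $\gamma$.

For large $s$, both events occur together with positive probability, and $8(n-M)>2J$. Take such an outcome and delete one edge from each short cycle. The resulting sets satisfy both claims. ∎
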